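# Poles freeze the fully complex backpropagation algorithm: convergence without learning, and a remedy on the Riemann sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the fully complex backpropagation algorithm (FCBPA) when the activation function (tanh, tan or logistic) has poles among the data. We take $K$ random samples and a generic initial network whose hidden units meet the poles and correlate with the target. For all learning rates up to a polylogarithmic factor below the descent threshold, we prove that, with probability tending to one, the error decreases monotonically and the weights converge. Yet the hidden weights never move farther than $K^{-1/2+\varepsilon}$, and the network does asymptotically no better than the zero function. This happens even for a realizable target and a start arbitrarily close to the solution. With noisy labels, online training fails for every differentiable convex loss that is minimized only at zero residual. Measuring the error on the Riemann sphere restores local convergence to the target.

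**Keywords** Complex-valued neural networks · Fully complex backpropagation algorithm · Singularity problem · Chordal metric · Convergence

## Introduction

A complex-valued neural network (CVNN) either treats real and imaginary parts separately (Nitta 1997) or uses an analytic activation function. In the second, fully complex, model Liouville's theorem forces the activation to be unbounded, and the familiar sigmoids acquire poles. Whether these poles obstruct training is known as the singularity problem.

Opinions on it have long differed. Leung and Haykin (1991) used the complex logistic function, and Georgiou and Koutsougeras (1992) rejected it because of its poles. Kim and Adali (2003) defended such functions on the ground that their singularities form a null set. Sarroff et al. (2015) attributed unstable training to the poles of tanh. Difficulties with gradient training have also been reported for rational models (Grosdos et al. 2025; Garmaev et al. 2026). In the other direction, Liu (2021) proved that shallow complex quadratic networks have no spurious local minima, and conjectured that analytic activations give favorable landscapes in general.

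Convergence theory has so far stayed away from the poles. Zhang et al. (2014) proved monotonicity and convergence of FCBPA, assuming that the weights remain bounded and that every neuron's input remains in a disc of analyticity. Xu et al. (2015) removed a symmetry requirement on the activation. We know of no result that describes training when the poles lie among the data. In that regime the expected squared error is typically infinite, so there is no population gradient for the algorithm to follow. Our contributions are these:

- We prove that batch FCBPA converges in this regime, with no hypothesis on the iterates or the stationary points.
- We prove that it does not learn. The samples pin the hidden weights for all time, within a radius that shrinks as the training set grows, and the output weights die out.
- We prove that, with noisy labels and fully supported inputs, online FCBPA can converge only to a constant network. This remains so for robust convex losses such as Huber's.
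- We prove that the chordal error, which changes only the output error signal, makes online FCBPA recover the target from a fixed neighborhood.

The pinning proof shows that a long descent path would release more energy than is available. This principle comes from work on gradient flows of random potentials (Nazarov et al. 2007; Chatterjee et al. 2010). Here the singularities lie on random hyperplanes, time is discrete, and the strength of the potential is itself being trained.

The next section defines the network and the algorithms. The theorems are stated in "Main results" and established in "Proofs". An example and a conclusion follow.

## Network structure and FCBPA with squared and chordal errors

The network has $p$ inputs, $q$ hidden units and a linear output unit. Its weights are $\mathbf w=(\mathbf a,\mathbf w_1,\dots,\mathbf w_q)\in\mathbb C^{q+pq}$, and its output is

$$y(\mathbf w,\mathbf z)=\sum_{l=1}^q a_l f(\mathbf w_l\cdot\mathbf z).\tag{1}$$

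Here $\mathbf v\cdot\mathbf z=\sum v_iz_i$, while $\langle\mathbf v,\mathbf z\rangle=\sum\overline{v_i}z_i$. We write $\nabla$ for the Wirtinger gradient with respect to the conjugate variables. The derivative of a real function $U$ in the direction $\boldsymbol\xi$ is then $2\operatorname{Re}\langle\nabla U,\boldsymbol\xi\rangle$.

For samples $(\mathbf z^k,d^k)$ put $y_k=y(\mathbf w,\mathbf z^k)$ and $E(\mathbf w)=\sum_{k=1}^K|y_k-d^k|^2$. Then

$$\frac{\partial E}{\partial\overline{a_l}}=\sum_k(y_k-d^k)\overline{f(\mathbf w_l\cdot\mathbf z^k)},\qquad \frac{\partial E}{\partial\overline{\mathbf w_l}}=\sum_k(y_k-d^k)\overline{a_lf'(\mathbf w_l\cdot\mathbf z^k)\mathbf z^k}.\tag{2}$$

Batch FCBPA is

$$\mathbf w^{n+1}=\mathbf w^n-\eta\nabla E(\mathbf w^n).\tag{3}$$

Online FCBPA, with a loss $L$ and deterministic rates $\eta_n>0$, is

$$\mathbf w^{n+1}=\mathbf w^n-\eta_n\nabla L\big(y(\mathbf w^n,\mathbf z^{n+1}),d^{n+1}\big).\tag{4}$$

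A meromorphic function is a holomorphic map into the compact Riemann sphere, where boundedness and analyticity are compatible. Let $\Pi(y)=(2y,|y|^2-1)/(1+|y|^2)$ be the stereographic map onto the unit sphere of $\mathbb R^3$. The classical chordal distance $\chi$ is given by

$$\chi^2(y,d)=\|\Pi(y)-\Pi(d)\|^2=\frac{4|y-d|^2}{(1+|y|^2)(1+|d|^2)}.\tag{5}$$

Backpropagation with $L=\chi^2$ replaces the signal $y-d$ in (2) by

$$\frac{4(y-d)(1+y\overline d)}{(1+|y|^2)^2(1+|d|^2)}.$$

## Main results

We use three assumptions.

(A1) $f(u)$ is $\tanh u$, $\tan u$ or $1/(1+e^{-u})$.

(A2) The samples are independent copies of $(\mathbf z,d)$. For some positive $c,C$, the input has a continuous density $\rho(\mathbf z)\le Ce^{-c\|\mathbf z\|}$, and $\mathbb P(|d|>t)\le Ct^{-2}$.

(A3) There is $\delta>0$ such that, almost surely, $\mathbb P(|d-y|\ge\delta\mid\mathbf z)\ge\delta$ for all $y\in\mathbb C$.

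Call $\mathbf v\in\mathbb C^p$ *exposed* if $\mathbf v\cdot\mathbf z$ is a pole of $f$ for some $\mathbf z$ with $\rho(\mathbf z)>0$. The correlation of a unit with the target is

$$\kappa(\mathbf v)=\mathbb E\big[d\,\overline{f(\mathbf v\cdot\mathbf z)}\big].$$

It exists for almost every $\mathbf v$, by (9) below.

*Remark 1* If $\rho>0$ everywhere, every nonzero $\mathbf v$ is exposed. Assumption (A2) admits all labels of finite variance and all outputs of networks (1). Assumption (A3) says that the labels carry some noise, and is used only in Theorem 2.

**Theorem 1** *Assume (A1) and (A2), and let $\varepsilon>0$. For Lebesgue-almost every $\mathbf w^0$ such that each $\mathbf w_l^0$ is exposed and $\kappa(\mathbf w_l^0)\ne0$, there is a constant $C$ for which the following holds with probability tending to one as $K\to\infty$. Simultaneously for all $0<\eta\le K^{-2}(\log K)^{-5}$, the sequence (3) has these properties.*

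*(a) It converges to a stationary point $\mathbf w^\infty$ of $E$, and*

$$E(\mathbf w^{n+1})\le E(\mathbf w^n)-\eta\|\nabla E(\mathbf w^n)\|^2,\qquad n\ge0.\tag{6}$$

*(b) The hidden weights are frozen:*

$$\sup_{n\ge0}\|\mathbf w_l^n-\mathbf w_l^0\|\le K^{-1/2+\varepsilon},\qquad l=1,\dots,q.\tag{7}$$

*(c) The network does not learn:*

$$\inf_{n\ge0}E(\mathbf w^n)\ge\Big(1-\frac C{\log K}\Big)\sum_{k=1}^K|d^k|^2,\qquad\|\mathbf a^\infty\|\le\frac C{\log K}.\tag{8}$$

*Moreover, the range of $\eta$ is sharp up to logarithms: for every $\eta\ge K^{-2}(\log K)^{10}$, inequality (6) fails at $n=0$.*

The analysis of Zhang et al. (2014) rests on a descent inequality of the form (6). The sum in (8) is the error of the zero network.

**Corollary 1** *Assume (A1) and (A2), with $\mathbf z$ standard complex Gaussian and $p\ge2$. Suppose that $\mathbb E[d\mid\mathbf z]=\sum_{j=1}^{q^\star}a_j^\star f(\mathbf w_j^\star\cdot\mathbf z)$, where $q^\star\ge1$, all $a_j^\star\neq0$, and the $\mathbf w_j^\star$ are nonzero and pairwise nonproportional. Then, at every width $q$, the conclusions of Theorem 1 hold for almost every $\mathbf w^0$.*

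**Theorem 2** *Assume (A1)–(A3). Let $L(y,d)=\phi(y-d)$, where $\phi$ is convex, real-differentiable and minimized only at $0$. Let $\sum\eta_n=\infty$. For any $\mathbf w^0$, the probability is zero that (4) converges to a network having an exposed unit with nonzero output weight.*

**Theorem 3** *Assume (A1) and (A2), with $\mathbf z$ standard complex Gaussian. Let $\mathbf w^\star$ have nonzero output weights and linearly independent hidden weight vectors. Suppose that, for some $\lambda\in(0,1]$,*

$$\mathbb E[\Pi(d)\mid\mathbf z]=\lambda\,\Pi(y(\mathbf w^\star,\mathbf z)).$$

*(Exact labels give $\lambda=1$.) Then there is a constant $C$ such that, whenever $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, algorithm (4) with $L=\chi^2$ satisfies*

$$\mathbb P(\mathbf w^n\to\mathbf w^\star)\ge1-C\Big(\|\mathbf w^0-\mathbf w^\star\|^2+\sum_n\eta_n^2\Big).$$

## Proofs

The positive constants $c,C$ may change from line to line, and never depend on $K$, $\eta$ or $n$. In the batch analysis $K$ is large, and "with high probability" means with probability tending to one. Put $N=1+|f|$, with $1/N=0$ at the poles. All poles of $f$ are simple and nonzero.

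**Lemma 1** *(i) We have $|f'|\le N^2$ and $|f''|\le2N^3$. The function $1/N$ is 1-Lipschitz, and $|f(u)-f(u')|\le2N(u)N(u')|u-u'|$.*

*(ii) Suppose a complex random variable $u$ has density at most $C_0e^{-c_0|u-u_0|}$, or at most $|u|^{-2}$. Then $f(u)$ has density at most $C|y|^{-4}$ on $|y|\ge2$, and $\mathbb P(N(u)>t)\le Ct^{-2}$. The constant does not depend on $u_0$.*

*(iii) The exposed vectors form an open set. Each has a neighborhood $V$ and a pole $u_*$ such that $\mathbb P(|\mathbf v\cdot\mathbf z-u_*|\le t)\ge ct^2$ for $\mathbf v\in V$ and $0<t\le1$.*

*Proof* In the three cases $f'=Q(f)$, with $Q(y)=1-y^2$, $1+y^2$ or $y-y^2$. This gives the first three claims of (i). It also gives $|f'|/(1+|f|^2)\le2$, hence $\chi(f(u),f(u'))\le4|u-u'|$. The last claim now follows from (5).

For $|y|\ge2$ we have $|Q(y)|\ge|y|^2/2$. The set $f^{-1}(y)$ is an arithmetic progression with spacing $\pi$ or $2\pi$, at distance at least $c$ from $0$. Either density bound has a uniformly bounded sum over this set, so a change of variables gives (ii).

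For (iii), take a ball on which $\rho\ge c$, centered on a hyperplane $\mathbf v\cdot\mathbf z=u_*$. After a small change of $\mathbf v$, the hyperplane still meets the concentric ball of half the radius. The part of the ball where $|\mathbf v\cdot\mathbf z-u_*|\le t$ therefore has volume at least $ct^2$. □

We now specify the null set in Theorem 1. Write $N_l=N(\mathbf w_l^0\cdot\mathbf z)$. Almost every $\mathbf w^0$ satisfies

$$\mathbb E(N_lN_j)^s<\infty\quad(l\ne j),\qquad\mathbb E\big((1+|d|)N_l\big)^s<\infty\qquad\text{for all }0<s<2.\tag{9}$$

To see this, draw the $\mathbf w_l^0$ as independent standard complex Gaussians. Given $\mathbf z\ne0$ and $d$, the variables $\mathbf w_l^0\cdot\mathbf z$ are independent with densities at most $|u|^{-2}$. Apply Lemma 1(ii) and Fubini's theorem for each rational $s$. Almost every $\mathbf w^0$ also satisfies

$$a_l^0\notin\{-t\kappa(\mathbf w_l^0):t\ge0\},\qquad l=1,\dots,q.\tag{10}$$

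Fix $\mathbf w^0$ satisfying (9), (10) and the hypotheses of Theorem 1. We may assume $\varepsilon\le1/(100p)$. Put

$$\ell=\log K,\qquad R=K^{-1/2+\varepsilon},\qquad r=K^{-1/2}\ell,\qquad r_0=K^{-1/2}\ell^{-2},$$

$$\sigma=K^{-1/8},\qquad\tau=K^{-\varepsilon/4},\qquad\omega=\tau K^{-1/2}.$$

Let $\mathcal B_l$ be the closed ball of radius $R$ about $\mathbf w_l^0$. Define

$$U(\mathbf v)=\frac1K\sum_k|f(\mathbf v\cdot\mathbf z^k)|^2,\qquad D=\frac1K\sum_k|d^k|^2.$$

The key estimate says that $\nabla U$ is very unlikely to be small at several nearby points at once.

**Lemma 2** *Let $\mathbf v^0$ be exposed, and let $\mathcal X$ be a compact set of $m$-tuples of distinct points of $\mathbb C^p$. Uniformly for $\|\mathbf v-\mathbf v^0\|\le R$, $(\mathbf x_1,\dots,\mathbf x_m)\in\mathcal X$ and $\delta\ge1/K$,*

$$\mathbb P\big(\|\nabla U(\mathbf v+r\mathbf x_i)\|\le\delta K^{1/2}\ell^{-3}\text{ for all }i\big)\le C\delta^{2pm}.$$

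*Proof* The vector $\mathbf S=(Kr^3\nabla U(\mathbf v+r\mathbf x_i))_{i\le m}$ is a sum of $K$ independent copies of $\mathbf X$, where

$$\mathbf X_i=r^3f\big((\mathbf v+r\mathbf x_i)\cdot\mathbf z\big)\,\overline{f'\big((\mathbf v+r\mathbf x_i)\cdot\mathbf z\big)\,\mathbf z}.$$

The event in question implies $\|\mathbf S\|\le\delta\sqrt m$. Let $\varphi(\mathbf t)=\mathbb E\exp(\mathrm i\operatorname{Re}\langle\mathbf t,\mathbf X\rangle)$. We claim that, uniformly for large $K$,

$$|\varphi(\mathbf t)|\le1-cr^2\qquad\text{whenever }\|\mathbf t\|\ge1.\tag{11}$$

Otherwise $(1-|\varphi(\mathbf t)|)/r^2\to0$ along some sequence of choices with $K\to\infty$. After passing to a subsequence, the tuples converge to some $(\mathbf x_i^*)\in\mathcal X$, and $\mathbf t/\|\mathbf t\|$ converges to a unit vector $(\mathbf e_i)$. Choose $j$ with $\mathbf e_j\ne0$.

Take a pole $u_*$, with residue $\gamma$, such that $\rho$ is positive somewhere on $H=\{\mathbf z:\mathbf v^0\cdot\mathbf z=u_*\}$. Since $u_*\ne0$, no nonzero linear form vanishes identically on $H$. Hence there is $\mathbf z_*\in H$ such that $\rho(\mathbf z_*)>0$, $\mathbf e_j\cdot\mathbf z_*\ne0$, and the numbers $\mathbf x_i^*\cdot\mathbf z_*$ are distinct.

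We may assume that the first coordinate of $\mathbf v^0$ is nonzero. Use the coordinates $\zeta=(\mathbf v\cdot\mathbf z-u_*)/r$ and $\mathbf z'=(z_2,\dots,z_p)$, in which the volume element is $r^2|v_1|^{-2}d\zeta\,d\mathbf z'$. For bounded $(\zeta,\mathbf z')$, the point $\mathbf z$ tends to the point $\tilde{\mathbf z}\in H$ with last coordinates $\mathbf z'$. Locally uniformly in $\xi\neq0$, we have $rf(u_*+r\xi)\to\gamma/\xi$ and $r^2f'(u_*+r\xi)\to-\gamma/\xi^2$. Therefore

$$\frac{\operatorname{Re}\langle\mathbf t,\mathbf X\rangle}{\|\mathbf t\|}\longrightarrow\Psi(\zeta,\mathbf z')=-|\gamma|^2\sum_i\operatorname{Re}\frac{\overline{\mathbf e_i\cdot\tilde{\mathbf z}}}{\xi_i\,\overline{\xi_i}^{\,2}},\qquad\xi_i=\zeta+\mathbf x_i^*\cdot\tilde{\mathbf z},$$

locally in $C^1$ on the set where all $\xi_i\ne0$.

The function $\Psi(\cdot,\mathbf z_*')$ is unbounded near $\xi_j=0$, so one of its two real partial derivatives is nonzero somewhere. We thus obtain a fixed box in the coordinates $(\zeta,\mathbf z')$ with two properties for large $K$. First, $\rho\ge c$ on the box. Second, along the segments of the box in one coordinate direction, the phase $\operatorname{Re}\langle\mathbf t,\mathbf X\rangle$ is monotone, with speed between $c\|\mathbf t\|$ and $C\|\mathbf t\|$.

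On intervals whose length is bounded below, the average of $1-\cos$ is bounded below. Since $\|\mathbf t\|\ge1$, integration along these segments gives

$$\mathbb E\big[1-\cos(\operatorname{Re}\langle\mathbf t,\mathbf X\rangle-\theta)\big]\ge cr^2\qquad\text{for every real }\theta.$$

For $\theta=\arg\varphi(\mathbf t)$ the left side equals $1-|\varphi(\mathbf t)|$. This contradiction proves (11).

Esseen's concentration inequality (Esseen 1966; Tao and Vu 2006, Lemma 7.17) states that

$$\mathbb P(\|\mathbf S\|\le\delta\sqrt m)\le C\delta^{2pm}\int_{\|\mathbf t\|\le1/\delta}|\varphi(\mathbf t)|^K\,d\mathbf t,$$

with $C$ depending only on $p$ and $m$. By (11) and $Kr^2=\ell^2$, the right side is at most $C(\delta^{2pm}+e^{-c\ell^2})$. The second term is negligible because $\delta\ge1/K$. □

**Lemma 3** *Let $m=8p+1$. There are constants $b,B>0$ such that, with high probability, the following hold for every $l$. Here $\mathbf v$ is called moderate if $U(\mathbf v)\le B\ell$.*

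*(i) We have $\max_k\|\mathbf z^k\|\le C\ell$, $c\le D\le C\ell$ and $U(\mathbf w_l^0)\le B\ell-1$. Also $U\ge b\ell$ on $\mathcal B_l$.*

*(ii) At every $\mathbf v$ within distance $r_0$ of a moderate point,*

$$\sum_kN(\mathbf v\cdot\mathbf z^k)^2\le CK\ell,\qquad\|\nabla U\|\le CK^{1/2}\ell^{5/2},\qquad\|\operatorname{Hess}U\|\le CK\ell^4.$$

*(iii) There is a level $\Lambda_l\in[B\ell-1,B\ell]$ such that $\|\nabla U\|\ge\sigma K^{1/2}$ on $\{\mathbf v\in\mathcal B_l:\Lambda_l-\sigma\le U(\mathbf v)\le\Lambda_l\}$.*

*(iv) Every point of $\mathcal B_l$ is within $r/2$ of a point $\mathbf v$ with the following property. For some $i\in\{1,\dots,m\}$, we have $\|\nabla U\|\ge\tau K^{1/2}$ at all moderate points of the shell*

$$\{\mathbf v':ir-\omega\le\|\mathbf v'-\mathbf v\|\le ir+\omega\}.$$

*Proof* (i) The bound on the inputs follows from (A2). Since $\kappa(\mathbf w_l^0)\ne0$, the label is not almost surely zero, so $D\ge c$ with high probability.

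Let $N_{l,k}=N(\mathbf w_l^0\cdot\mathbf z^k)$. Lemma 1 gives $ct^{-2}\le\mathbb P(N_l>t)\le Ct^{-2}$ for $t\ge1$. For $K^{1/4}\le T\le K^{1/2}\ell^{1/4}$, the average $K^{-1}\sum_k\min(N_{l,k},T)^2$ therefore has mean between $c\ell$ and $C\ell$. Its variance is at most $CT^2/K\le C\ell^{1/2}$, so it is of order $\ell$ with high probability.

For $T=K^{1/2}\ell^{1/4}$, the probability that any term is truncated is at most $C\ell^{-1/2}$. This bounds $U(\mathbf w_l^0)$ from above, and the same argument bounds $D$. For $T=K^{1/4}$ and $\mathbf v\in\mathcal B_l$,

$$\frac1{N(\mathbf v\cdot\mathbf z^k)}\le\frac1{N_{l,k}}+C\ell R\le\frac2{\min(N_{l,k},T)}.$$

Together with $|f|^2\ge N^2/2-1$, this gives $U(\mathbf v)\ge b\ell$.

(ii) At a moderate point $\sum_kN^2\le CK\ell$, so each $1/N$ is at least $c(K\ell)^{-1/2}$. A move of length at most $r_0$ changes $1/N$ by at most $CK^{-1/2}\ell^{-1}$, so it at most doubles $N$. By Lemma 1(i), the first and second derivatives of $U$ are bounded by $C\ell K^{-1}\sum N^3$ and $C\ell^2K^{-1}\sum N^4$. Now use $\sum N^s\le(\sum N^2)^{s/2}$ for $s=3,4$.

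(iii) Fix a $\sigma K^{-1/2}$-net of $\mathcal B_l$ with at most $C(K^\varepsilon/\sigma)^{2p}$ points. Call a net point flat if $\|\nabla U\|\le\sigma\ell^5K^{1/2}$ there. By Lemma 2 for a single point, the expected number of flat points is at most $CK^{2p\varepsilon}\ell^{16p}$. With high probability there are at most $K^{1/10}$. Since $4\sigma K^{1/10}<1$, some $\Lambda_l\in[B\ell-1,B\ell]$ is farther than $2\sigma$ from all their $U$-values.

Suppose that $\mathbf v\in\mathcal B_l$ is moderate and $\|\nabla U(\mathbf v)\|<\sigma K^{1/2}$. By (ii), its nearest net point is flat, and the two $U$-values differ by at most $2\sigma^2\ell^5\le\sigma$. Hence $|U(\mathbf v)-\Lambda_l|>\sigma$.

(iv) Fix an $r/2$-net of $\mathcal B_l$ with at most $CK^{2p\varepsilon}$ points. On each sphere $\|\mathbf x\|=i$, $1\le i\le m$, fix a $\tau/\ell$-net with at most $C(\ell/\tau)^{2p-1}$ points.

Suppose the property fails at a point $\mathbf v$ of the first net. Then each of the $m$ shells contains a moderate point where $\|\nabla U\|<\tau K^{1/2}$. That point is within $2\omega$ of $\mathbf v+r\mathbf x_i$, for some $\mathbf x_i$ in the $i$th spherical net. By (ii), $\|\nabla U(\mathbf v+r\mathbf x_i)\|\le\tau\ell^5K^{1/2}$ for all $i$. By Lemma 2, the probability that such net points exist is at most

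$$CK^{2p\varepsilon}(\ell/\tau)^{(2p-1)m}(\tau\ell^8)^{2pm}\le\ell^CK^{2p\varepsilon}\tau^m=\ell^CK^{-\varepsilon/4}\to0.\qquad\square$$

Next we separate the units. Define

$$G_{lj}=\frac1K\sum_k\overline{f(\mathbf w_l\cdot\mathbf z^k)}f(\mathbf w_j\cdot\mathbf z^k),\qquad\hat\kappa_l=\frac1K\sum_kd^k\overline{f(\mathbf w_l\cdot\mathbf z^k)}.$$

The normalized error $J=E/K$ is

$$J=D+\langle\mathbf a,G\mathbf a\rangle-2\operatorname{Re}\langle\mathbf a,\hat{\boldsymbol\kappa}\rangle,\qquad G_{ll}=U(\mathbf w_l).\tag{12}$$

Call $\mathbf w$ *admissible* if each $\mathbf w_l$ is a moderate point of $\mathcal B_l$.

**Lemma 4** *Fix $A,\mu>0$. With high probability, every admissible $\mathbf w$ satisfies $|G_{lj}|\le C$ for $l\ne j$, and $|\hat\kappa_l-\kappa(\mathbf w_l^0)|\le\mu$. If also $\|\mathbf a\|\le A$, then*

$$\Big\|\frac{\partial J}{\partial\overline{\mathbf w_l}}-|a_l|^2\nabla U(\mathbf w_l)\Big\|\le K^{1/10}.\tag{13}$$

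*Proof* Put

$$M_k=\sum_{l\ne j}N_{l,k}^2N_{j,k}^2+\sum_l(1+|d^k|)^2N_{l,k}^2.$$

For $0<s<1$, (9) gives $\mathbb E(\sum_kM_k)^s\le K\,\mathbb EM_1^s\le CK$. Choosing $s>1/(1+\varepsilon)$, we obtain $K^{-1}\sum_kM_k\le K^\varepsilon$ with high probability.

For admissible $\mathbf w$, the Lipschitz property of $1/N$ and Lemma 3(ii) give

$$\frac{N(\mathbf w_l\cdot\mathbf z^k)}{N_{l,k}}\le1+C\ell R\,N(\mathbf w_l\cdot\mathbf z^k)\le K^{2\varepsilon}.$$

By Lemma 1(i), the first derivatives of $\hat\kappa_l$ and of $G_{lj}$, $l\ne j$, are thus at most $C\ell K^{7\varepsilon}$ at $\mathbf w$. This proves (13).

By the last inequality of Lemma 1(i), $\hat\kappa_l$ and $G_{lj}$ differ from their values at $\mathbf w^0$ by at most $C\ell RK^{5\varepsilon}\to0$. At $\mathbf w^0$ the law of large numbers applies, by (9) with $s=1$. □

*Proof of Theorem 1* By (10), there are unit complex numbers $\theta_l$ and $\mu>0$ such that

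$$\operatorname{Re}(\theta_la_l^0)>0,\qquad\operatorname{Re}(\theta_l\kappa(\mathbf w_l^0))\ge3\mu.$$

Put $A=\|\mathbf a^0\|+1$. We work on the events of Lemmas 3 and 4, which do not involve $\eta$. With $h=K\eta\le K^{-1}\ell^{-5}$, the algorithm reads $\mathbf w^{t+1}=\mathbf w^t-h\nabla J(\mathbf w^t)$. We show by induction that

$$\mathbf w_l^t\in\mathcal B_l\quad\text{and}\quad U(\mathbf w_l^t)\le\Lambda_l\qquad\text{for all }l.\tag{14}$$

This holds for $t=0$. Assume it for $t\le n$, so that these iterates are admissible.

*Step 1: the output weights.* We have $\mathbf a^{t+1}=(I-hG)\mathbf a^t+h\hat{\boldsymbol\kappa}$. The Hermitian matrix $G$ has diagonal entries in $[b\ell,B\ell]$ and bounded off-diagonal entries, so its spectrum lies in $[b\ell/2,2B\ell]$. Hence

$$\|\mathbf a^t\|\le e^{-b\ell th/2}\|\mathbf a^0\|+C/\ell\le A,\qquad t\le n+1.\tag{15}$$

The pinning force is proportional to $|a_l|^2$, so we also need a lower bound. The numbers $x_t=\operatorname{Re}(\theta_la_l^t)$ satisfy, for a constant $C_1$,

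$$x_{t+1}\ge\big(1-hU(\mathbf w_l^t)\big)x_t+h\big(2\mu-C_1\|\mathbf a^t\|\big).$$

By (15) there is a constant $T$ such that $C_1\|\mathbf a^t\|\le\mu$ for $t\ge t_0=\lceil T/(h\ell)\rceil$. For $t\le t_0$, iteration gives

$$x_t\ge e^{-2B(T+1)}x_0-C/\ell\ge\mu/(B\ell).$$

For $t\ge t_0$, the bound $x_t\ge\mu/(B\ell)$ implies $x_{t+1}\ge(1-hB\ell)\mu/(B\ell)+h\mu=\mu/(B\ell)$. Thus $|a_l^t|\ge c/\ell$ for $t\le n+1$.

Combining this with (13), for $t\le n$ we may write

$$\mathbf w_l^{t+1}-\mathbf w_l^t=-h\alpha(\mathbf g+\mathbf e),\qquad\mathbf g=\nabla U(\mathbf w_l^t),\quad c\ell^{-2}\le\alpha\le A^2,\quad\|\mathbf e\|\le K^{1/8}.\tag{16}$$

By Lemma 3(ii), this step has length at most $CK^{-1/2}\ell^{-5/2}\le r_0$.

*Step 2: descent.* On the segment from $\mathbf w^t$ to $\mathbf w^{t+1}$, $t\le n$, Lemmas 1(i) and 3(i)–(ii) give

$$\|\operatorname{Hess}J\|\le\frac{C\ell^2}K\sum_k\Big(|d^k|^2+\sum_lN(\mathbf w_l\cdot\mathbf z^k)^2\Big)^2\le CK\ell^4.$$

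Since $hK\ell^4\le1/\ell$, Taylor's formula yields $J(\mathbf w^{t+1})\le J(\mathbf w^t)-h\|\nabla J(\mathbf w^t)\|^2$, which is (6). Summing, we obtain

$$\sum_{t\le n}\|\mathbf w^{t+1}-\mathbf w^t\|^2/h\le J(\mathbf w^0)\le C\ell.\tag{17}$$

*Step 3: the level $\Lambda_l$ is not crossed.* Apply Taylor's formula to $U$, using (16) at $t=n$ and Lemma 3(ii):

$$U(\mathbf w_l^{n+1})-U(\mathbf w_l^n)\le h\alpha\big(\|\mathbf g+\mathbf e\|^2-2\operatorname{Re}\langle\mathbf g,\mathbf g+\mathbf e\rangle\big)=h\alpha\big(\|\mathbf e\|^2-\|\mathbf g\|^2\big).$$

If $U(\mathbf w_l^n)\ge\Lambda_l-\sigma$, Lemma 3(iii) gives $\|\mathbf g\|\ge K^{3/8}$, and $U$ decreases. Otherwise $U$ increases by at most $hA^2K^{1/4}\le\sigma$. In both cases $U(\mathbf w_l^{n+1})\le\Lambda_l$.

*Step 4: the ball $\mathcal B_l$ is not left.* Call $\|\mathbf w_l^{t+1}-\mathbf w_l^t\|^2/h$ the cost of step $t$. Suppose that $t_1<t_2\le n+1$ and $\|\mathbf w_l^{t_2}-\mathbf w_l^{t_1}\|\ge(m+1)r$. We claim that the intervening steps cost at least $c\tau^2\ell^{-2}$.

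Take the center $\mathbf v$ and the shell that Lemma 3(iv) provides for $\mathbf w_l^{t_1}$. The distance to $\mathbf v$ grows from at most $r/2$ to at least $(m+\frac12)r$, so the iterates cross the shell, whose thickness is $2\omega$.

If some step has length at least $\omega$, it alone costs at least $\omega^2/h\ge\tau^2$. Otherwise the steps that start inside the shell have total length at least $\omega$. They start at moderate points, so by (16) their cost per unit length is $\alpha\|\mathbf g+\mathbf e\|\ge c\ell^{-2}\tau K^{1/2}$. This proves the claim.

Suppose now that $\mathbf w_l^{n+1}\notin\mathcal B_l$. Each step is shorter than $r$, so the run contains at least $R/((m+2)r)-1\ge cK^\varepsilon/\ell$ consecutive time intervals of the above kind. Their total cost is at least $cK^{\varepsilon/2}\ell^{-3}$, contradicting (17). This completes the induction and proves (6) and (7).

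*Convergence.* By (14) and (15), the iterates stay in a compact set near which $E$ is real analytic. We use the following result of Absil et al. (2005, Theorem 3.2), whose proof needs analyticity only near an accumulation point. A bounded sequence converges if

$$E(\mathbf w^n)-E(\mathbf w^{n+1})\ge c\|\nabla E(\mathbf w^n)\|\,\|\mathbf w^{n+1}-\mathbf w^n\|,$$

and if $E(\mathbf w^{n+1})=E(\mathbf w^n)$ implies $\mathbf w^{n+1}=\mathbf w^n$. Both conditions follow from (3) and (6). By (3), the limit is stationary.

*Proof of (8).* Minimizing (12) over $\mathbf a$ gives

$$J(\mathbf w^n)\ge D-\langle\hat{\boldsymbol\kappa},G^{-1}\hat{\boldsymbol\kappa}\rangle\ge D-C/\ell.$$

Since $D\ge c$, the first inequality follows. The second follows from (15).

*Sharpness.* By Lemma 2 for one point and $\delta=1/\ell$, with high probability $\|\nabla U(\mathbf w_1^0)\|\ge K^{1/2}\ell^{-4}$. Then (13) gives $\|\nabla J(\mathbf w^0)\|^2\ge cK\ell^{-8}$. For $h\ge K^{-1}\ell^{10}$ we get $h\|\nabla J(\mathbf w^0)\|^2\ge c\ell^2>J(\mathbf w^0)$, so the right side of (6) is negative. □

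*Proof of Corollary 1* All nonzero vectors are exposed, so it suffices to show that $\kappa\ne0$ almost everywhere. For almost every $\mathbf v$,

$$\kappa(\mathbf v)=\sum_ja_j^\star k_j(\mathbf v),\qquad k_j(\mathbf v)=\mathbb E\big[f(\mathbf w_j^\star\cdot\mathbf z)\overline{f(\mathbf v\cdot\mathbf z)}\big].$$

Off the line $\mathbb C\mathbf w_j^\star$, $k_j$ is an integral against a nondegenerate Gaussian density on $\mathbb C^2$. The integrals of $|f|$ over unit discs are uniformly bounded, so this integral depends analytically on the covariance. Thus $\sum a_j^\star k_j$ is real analytic on the connected complement of these lines, and we need only show that it is not identically zero.

Take $\mathbf v^\perp$ orthogonal to $\mathbf w_1^\star$ and of the same norm. Let $\mathbf v=t\mathbf w_1^\star+\sqrt{1-t^2}\,\mathbf v^\perp$ with $t\uparrow1$. If $\xi,\xi_1,\xi_2$ are independent copies of $\mathbf w_1^\star\cdot\mathbf z$, then $(\mathbf w_1^\star\cdot\mathbf z,\mathbf v\cdot\mathbf z)$ has the law of $(\sqrt t\,\xi+\sqrt{1-t}\,\xi_i)_{i=1,2}$. Hence

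$$k_1(\mathbf v)=\mathbb E\Big|\mathbb E\big[f(\sqrt t\,\xi+\sqrt{1-t}\,\xi_1)\,\big|\,\xi\big]\Big|^2.$$

The inner expectation tends to $f(\xi)$ almost surely, and $\mathbb E|f(\xi)|^2=\infty$. By Fatou's lemma $k_1(\mathbf v)\to\infty$, while the other $k_j(\mathbf v)$ stay bounded. □

*Proof of Theorem 2* By convexity, $|\partial\phi/\partial\overline e|\ge c_0>0$ for $|e|\ge\delta$. With $e=y-d$, the step in $\mathbf w_l$ has length

$$\eta_n\,|\partial\phi/\partial\overline e|\;|a_lf'(\mathbf w_l\cdot\mathbf z)|\,\|\mathbf z\|.$$

Consider a network with $a_l\ne0$ and $\mathbf w_l$ exposed. Near a pole $u_*$ we have $|f'(u)|\ge c|u-u_*|^{-2}$. Also $\|\mathbf z\|\ge c$ when $\mathbf w_l\cdot\mathbf z$ is near $u_*$. By Lemma 1(iii), this network has a neighborhood $V$ on which

$$\mathbb P\big(|a_lf'(\mathbf w_l\cdot\mathbf z)|\,\|\mathbf z\|\ge1/t\big)\ge ct,\qquad0<t\le1.$$

Take $t=\min(\eta_n,1)$ and use (A3). Given the past, and on the event $\mathbf w^n\in V$, the next step has length at least $c_0$ with probability at least $c\delta\min(\eta_n,1)$.

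These bounds have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, almost every run that eventually stays in $V$ makes infinitely many such steps, and so does not converge. Countably many neighborhoods $V$ cover all the networks in question. □

*Proof of Theorem 3* Write $P_{\mathbf w}=\Pi(y(\mathbf w,\mathbf z))$, and let $P'_{\mathbf w}$ be its real derivative in $\mathbf w$. We first show that, on a ball about $\mathbf w^\star$,

$$\sup_{\mathbf w}\mathbb E\|P'_{\mathbf w}\|^{5/2}<\infty.\tag{18}$$

With $Y_l=f(\mathbf w_l\cdot\mathbf z)$, Lemma 1(i) gives

$$\|P'_{\mathbf w}\|\le C(1+\|\mathbf z\|)\sum_l\Gamma_l,\qquad\Gamma_l=\frac{(1+|Y_l|)^2}{(1+|y|)^2}.$$

Write $y=a_lY_l+W$ and condition on the $\mathbf w_j\cdot\mathbf z$ with $j\ne l$, which fixes $W$. By linear independence, $\mathbf w_l\cdot\mathbf z$ remains Gaussian, with variance bounded above and below. So Lemma 1(ii) applies to $Y_l$. Moreover $1+|Y_l|\le C(1+|y|)(1+|W|)$. For $2\le s<3$, the conditional expectation of $\Gamma_l^s$ is therefore at most

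$$C+C\int_{\mathbb C}\frac{(1+|Y|)^{2s-4}}{(1+|a_lY+W|)^{2s}}\,dY\le C(1+|W|)^{2s-4}.$$

Since $2s-4<2$, the right side has bounded expectation by Lemma 1(ii). Hölder's inequality now gives (18).

Let $\psi(\mathbf w)=\chi^2(y(\mathbf w,\mathbf z),d)=2-2P_{\mathbf w}\cdot\Pi(d)$. Put $\mathbf w=\mathbf w^\star+t\boldsymbol\xi$, with $t>0$ and $\|\boldsymbol\xi\|=1$. Since $P'_{\mathbf w}\boldsymbol\xi$ is orthogonal to $P_{\mathbf w}$, the hypothesis on $d$ gives

$$\frac{2\operatorname{Re}\langle\mathbb E\nabla\psi,\mathbf w-\mathbf w^\star\rangle}{t^2}=2\lambda\,\mathbb E\Big[P'_{\mathbf w}\boldsymbol\xi\cdot\frac{P_{\mathbf w}-P_{\mathbf w^\star}}t\Big].\tag{19}$$

For almost every $\mathbf z$, the real segment from $\mathbf w^\star$ to $\mathbf w$ meets no pole, so the difference quotient is an average of derivatives. By (18), the integrand is bounded in $L^{5/4}$, hence uniformly integrable. As $t\to0$ and $\boldsymbol\xi\to\boldsymbol\xi_0$, expression (19) therefore tends to $2\lambda\,\mathbb E\|P'_{\mathbf w^\star}\boldsymbol\xi_0\|^2$.

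This limit is positive. Otherwise, writing $\boldsymbol\xi_0=(\boldsymbol\alpha,\boldsymbol\beta_1,\dots,\boldsymbol\beta_q)$, we would have

$$\sum_l\big[\alpha_lf(\mathbf w_l^\star\cdot\mathbf z)+a_l^\star(\boldsymbol\beta_l\cdot\mathbf z)f'(\mathbf w_l^\star\cdot\mathbf z)\big]\equiv0.$$

At a generic point of a polar hyperplane $\mathbf w_l^\star\cdot\mathbf z=u_*$, the other units are regular. The double pole forces $\boldsymbol\beta_l\cdot\mathbf z=0$ on that hyperplane, so $\boldsymbol\beta_l=0$ because $u_*\neq0$. The simple pole then forces $\alpha_l=0$. This contradicts $\|\boldsymbol\xi_0\|=1$.

By compactness of the unit sphere, (19) is at least some $c>0$ for all $t$ up to some $r_*>0$. With $V_n=\|\mathbf w^n-\mathbf w^\star\|^2$, this and (18) give

$$\mathbb E[V_{n+1}\mid\text{past}]\le V_n-c\eta_nV_n+C\eta_n^2\qquad\text{whenever }V_n\le r_*^2.$$

We finish with the argument of Robbins and Siegmund (1971). Stopped when $V_n$ first exceeds $r_*^2$, the process

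$$V_n+c\sum_{t<n}\eta_tV_t+C\sum_{t\ge n}\eta_t^2$$

is a nonnegative supermartingale. By the maximal inequality, stopping occurs with probability at most $(V_0+C\sum\eta_t^2)/r_*^2$. On the complementary event, almost surely $V_n$ converges and $\sum\eta_nV_n<\infty$. Since $\sum\eta_n=\infty$, the limit is zero. □

## Illustrative example

All three theorems apply to a single learning problem. Let $f=\tanh$, let $\mathbf z$ be standard complex Gaussian with $p\ge2$, and let $\mathbf w^\star$ be as in Theorem 3. With probability $\lambda\in(0,1)$ the label is $y(\mathbf w^\star,\mathbf z)$. Otherwise $\Pi(d)$ is an independent uniform point of the sphere. Start at a generic $\mathbf w^0$ close to $\mathbf w^\star$ and let $K\to\infty$.

- Batch training with the squared error, at the rates of Theorem 1, leaves the hidden weights in place and drives the output weights toward zero. It discards the good initial approximation.
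- Online training with the squared error or Huber's loss almost surely does not converge to a nonconstant network.
- One online pass through the same samples with the chordal error and small rates approaches $\mathbf w^\star$ with probability close to one.

The sample size at which the poles matter depends on the initial weights. For $\|\mathbf v\|=1$, summing over the poles $u_*$ gives

$$\mathbb P(|\tanh(\mathbf v\cdot\mathbf z)|>t)\sim t^{-2}\sum_{u_*}e^{-|u_*|^2}\approx0.17\,t^{-2},$$

so training sets of ordinary size contain samples near a pole. For $\|\mathbf v\|=0.1$ the corresponding constant is negligible, and Theorem 1 says nothing about practical sample sizes.

## Conclusion

Although the poles of the standard fully complex sigmoids form a null set, they determine the outcome of training on large samples once they lie among the data. FCBPA then has bounded weights, monotone error and a limit, and still fails to learn. The chordal error removes this obstruction near the target without changing the network.

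The results concern a fixed width and a linear output unit. Theorem 1 does not describe larger learning rates, or units that start with all their poles outside the data. Theorem 3 is local, and global convergence with the chordal error remains open.

## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547

Chatterjee S, Peled R, Peres Y, Romik D (2010) Gravitational allocation to Poisson points. Ann Math 172:617–671

Esseen CG (1966) On the Kolmogorov–Rogozin inequality for the concentration function. Z Wahrsch Verw Geb 5:210–216

Garmaev S, Gauché M, Fink O (2026) Complex equation learner: rational symbolic regression with gradient descent in complex domain. arXiv:2605.03841

Georgiou GM, Koutsougeras C (1992) Complex domain backpropagation. IEEE Trans Circuits Syst II 39:330–334

Grosdos A, Robeva E, Zubkov M (2025) Algebraic geometry of rational neural networks. arXiv:2509.11088

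Kim T, Adali T (2003) Approximation by fully complex multilayer perceptrons. Neural Comput 15:1641–1666

Leung H, Haykin S (1991) The complex backpropagation algorithm. IEEE Trans Signal Process 39:2101–2104

Liu X (2021) Neural networks with complex-valued weights have no spurious local minima. arXiv:2103.07287

Nazarov F, Sodin M, Volberg A (2007) Transportation to random zeroes by the gradient flow. Geom Funct Anal 17:887–935

Nitta T (1997) An extension of the back-propagation algorithm to complex numbers. Neural Netw 10:1391–1415

Robbins H, Siegmund D (1971) A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing methods in statistics. Academic Press, New York, pp 233–257

Sarroff AM, Shepardson V, Casey MA (2015) Learning representations using complex-valued nets. arXiv:1511.06351

Tao T, Vu V (2006) Additive combinatorics. Cambridge University Press, Cambridge

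Xu D, Zhang H, Mandic DP (2015) Convergence analysis of an augmented algorithm for fully complex-valued neural networks. Neural Netw 69:44–50

Zhang H, Liu X, Xu D, Zhang Y (2014) Convergence analysis of fully complex backpropagation algorithm based on Wirtinger calculus. Cogn Neurodyn 8:261–266
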